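# Noise-Level Completion of Fourier Low-rank and Sparse Tensors at the Optimal Sampling Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatiotemporal data often combine slowly varying, spatially correlated patterns with a few fast local oscillations. The Fourier Low-rank and Sparse Tensor (FLoST) model of Li, Shang and Chen describes such data by $K$ low-rank Fourier slices and a sparse remainder. Their completion error scales with the larger of the noise level $\sigma$ and the entry bound $\gamma$, so it does not vanish with the noise. We propose an explicit estimator that replaces inverse-probability weights by quadrature weights fitted to each tube. Once a tube receives a constant multiple of $K$ observations on average, the low-rank term of the error scales with $\sigma^2$, up to an exponentially small remainder. No incoherence or signal-strength condition is needed, and below a constant multiple of $K$ observations no estimator has this property. We also remove the dimensional logarithm from the low-rank term and eliminate the second-order term at every sampling rate. Lower bounds identify the minimax risk up to absolute constants in regimes on both sides of the threshold.

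## 1 Introduction

Many scientific records, such as sequences of ionospheric maps, are third-order tensors with two spatial modes, one temporal mode and many missing entries. Their temporal structure is conveniently expressed in the Fourier domain. The tubal-rank model [2, 3] takes every Fourier slice to be low-rank. The FLoST model of Li, Shang and Chen [1] does so only for the first $K$ slices and allows $s$ nonzero coefficients in the others.

Consider an $M\times N\times T$ FLoST tensor with entries bounded by $\gamma$, each observed with probability $p$ under sub-Gaussian noise of level $\sigma$. Write $d=M\vee N$ and $n=pMNT$, and let $R$ be the sum of the $K$ ranks. The main theorem of [1] bounds the mean squared error, with high probability, by a constant times
$$
(\sigma\vee\gamma)^2\left[\frac{dR\log d+s\log(d\vee T)}{n}+\frac{MN\{R\log^3d+s\log^2(d\vee T)\}}{n^2}\right].\tag{1}
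$$

The main weakness of (1) is the factor $\gamma^2$. It comes from inverse-probability weighting, which was used for matrices in [4] and also underlies the recent framework of [5]. For matrices, the logarithm has been removed in [6, 7, 8], with bounds for general bounded matrices that still involve $\gamma$. Errors proportional to $\sigma$ are available under incoherence and signal-strength conditions [6, 9]. The inference theory for low tubal rank in [10] uses both conditions, together with an initial estimate that is already accurate at the noise level.

We show that the temporal mode can take the place of these conditions. If $pT\ge C_0K$ for an absolute constant $C_0$, our estimator has risk at most a constant times
$$
\big(\sigma^2+\gamma^2e^{-cpT}\big)\frac{dR}{n}+(\sigma\vee\gamma)^2\,\frac{s\log(eMNT/s)}{n}.
$$
If instead $pT\le K/16$ and the rank bounds are equal, every estimator incurs an error of order $\gamma^2(1\wedge dR/n)$, however small the noise is. The dependence on $\gamma$ therefore changes at $pT\asymp K$. We also give a bound valid for every $p$, and a refinement that brings the sparse term to the noise level.

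For example, take $M=N=T=d$, $p=1/2$, $s=d$, unit ranks, and $K$ a small constant fraction of $T$. For $\sigma\le\gamma$, the bound (1) has order $\gamma^2\log d/d$. Ours has order $\sigma^2/d+\gamma^2\log d/d^2$.

## 2 Methodology

This section recalls the model, defines the weights and assembles the estimator.

### 2.1 Notations

Time and frequency are indexed by $\mathbb Z_T$, and $e_l(t)=\exp(2\pi\mathrm i\,lt/T)$. Fourier coefficients are written in bold and normalized by
$$
\boldsymbol f(l)=\frac1T\sum_tf(t)e_{-l}(t),\qquad \|f\|_2^2=\frac1T\sum_t|f(t)|^2=\sum_l|\boldsymbol f(l)|^2 .
$$
A real function is determined by its first $\bar T=\lfloor T/2\rfloor+1$ coefficients. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ the Frobenius norm.

Soft thresholding is $\mathcal S_\tau(z)=z(1-\tau/|z|)_+$. The map $\mathcal D_\lambda$ applies $\mathcal S_\lambda$ to the singular values of a matrix. It is a proximal map, hence 1-Lipschitz in $\|\cdot\|_{\rm F}$. Constants $C,c>0$ are absolute unless stated otherwise and may change between occurrences.

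### 2.2 The FLoST Completion Model

Let $f_{ij}$ be the tubes of $\mathcal T_0\in\mathbb R^{M\times N\times T}$, and let $\boldsymbol T_l=[\boldsymbol f_{ij}(l)]_{ij}$ be its Fourier slices.

**Definition 1** ([1]). The tensor $\mathcal T_0$ is $(\boldsymbol r,K,s)$-FLoST if $\operatorname{rank}\boldsymbol T_l\le r_l$ for $0\le l<K$, and the slices with $K\le l<\bar T$ have at most $s$ nonzero entries in total.

Let $\mathcal F$ be the set of such tensors with entries in $[-\gamma,\gamma]$. We take $1\le K\le \bar T$, $1\le r_l\le M\wedge N$ and $0\le s\le D$, and write
$$
D=MN(\bar T-K),\quad R=\sum_{l<K}r_l,\quad L=\log\frac{eD}{s},\quad \nu=\sigma\vee\gamma,\quad q=\frac{pT}3,
$$
with $L=1$ if $s=0$. Each tube splits as $f=f^{\rm lo}+g$, where $f^{\rm lo}$ contains the frequencies $|l|<K$. Tube indices are dropped when the tube is fixed.

We observe $y_{ij}(t)=f_{ij}(t)+\varepsilon_{ij}(t)$ on a set $\Omega$ that contains each index independently with probability $p$. As in [1], the noise variables are independent, centered, sub-Gaussian with variance proxy $\sigma^2$, and independent of $\Omega$.

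From $\Omega$ one can generate independent Bernoulli subsets with any rates that sum to at most $p$. Indeed, their union should have some rate $p'\le p$. Keep each index of $\Omega$ with probability $p'/p$, and draw its memberships conditionally on its belonging to the union. We use two such subsets $\Omega_1,\Omega_2$ of rate $p/3$, whose restrictions to a tube are denoted $O_1,O_2$. They may overlap, and the proofs allow for the shared noise.

### 2.3 Calibrated Weights

Put $B=400K$. For $t\in O_2$, let $m_t$ count the points of $O_2$, including $t$, within circular distance $T/(3B)$ of $t$. If $|O_2|>4K$, compute the unique real vector $w$ supported on $O_2$ that solves
$$
\min\ Q(w)=\sum_{t\in O_2}(q+Bm_t)w_t^2\quad\text{subject to}\quad \sum_tw_te_l(t)=\mathbf 1\{l=0\},\quad |l|\le2K.\tag{2}
$$
We *accept* this vector if $Q(w)\le e^{q/1000}$. In all other cases we set $w=\mathbf 1_{O_2}/|O_2|$, with $w=0$ if $O_2$ is empty.

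Accepted weights recover the Fourier coefficients of $f^{\rm lo}$ exactly. This use of quadrature at twice the bandwidth is taken from density compensation for the nonequispaced Fourier transform [11]. The counts $m_t$ serve to limit leakage from high frequencies. The acceptance rule guards against rare ill-conditioned designs, which can make the expected risk of least squares infinite under continuous uniform sampling [13].

Standard conditioning bounds require order $K\log K$ random points [12]. We avoid this logarithm by averaging over the gaps of the sample instead of controlling the largest one. A related principle appears in [14].

### 2.4 Explicit Estimator and Its Computation

For a Bernoulli set $O\subset\mathbb Z_T$ of expected size $q'$ and a preliminary estimate $f'$, define
$$
Z_O[f'](l)=\boldsymbol f'(l)+\frac1{q'}\sum_{t\in O}\big(y(t)-f'(t)\big)e_{-l}(t).
$$
Below, $C_1$ is the constant of Lemma 1, and $C_2,C_3$ are sufficiently large constants.

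**Algorithm 1.** The inputs are the data, $p,K,\sigma,\gamma$, and a level $u\ge L$.

1. *High frequencies.* If $s=0$ or $\nu^2u>\gamma^2q$, set $\hat g=0$. Otherwise, in each tube let $\hat g$ be the real function with zero low-frequency part and
$$\hat{\boldsymbol g}(l)=\mathcal S_\tau\big(Z_{O_1}[0](l)\big),\qquad K\le l<\bar T,\qquad \tau=2C_1\nu\sqrt{u/q}.$$

2. *Low-frequency data.* For $0\le l<K$, form an $M\times N$ matrix $\boldsymbol Z_l$ in one of two ways.
   - *Plain version.* Its entries are $Z_{O_2}[0](l)$, and $v=C_2\nu/\sqrt q$. If $q<1$, simultaneously set to zero all rows and columns of norm above $3v\sqrt d$. This is a form of the trimming in [6].
   - *Calibrated version.* With $p_*=1-(1-q/T)^T$, its entries are
$$p_*^{-1}\sum_tw_t\big(y(t)-\hat g(t)\big)e_{-l}(t),$$
and $v=C_2(\sigma+\gamma e^{-q/4000})/\sqrt q$.

3. *Shrinkage.* Set $\hat{\boldsymbol T}_l=\mathcal D_\lambda(\boldsymbol Z_l)$ with $\lambda=C_3v\sqrt d$.

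4. *Output.* Complete the spectrum by conjugate symmetry, invert the transform, and clip the entries to $[-\gamma,\gamma]$. Call the result $\hat{\mathcal T}$.

Problem (2) reduces to a positive definite Toeplitz system of order $4K+1$. The algorithm thus takes $O(MN\{T\log 2T+K^2+K(M\wedge N)\})$ arithmetic operations. It does not use the ranks. For $s\ge1$, the choice $u=\log(eD)$ does not use $s$ either.

**Refined high-frequency step.** Step 1 can be replaced by the following iteration, which uses the threshold-halving idea of sparse Fourier algorithms [16, 17]. Fix integers $k\ge0$ and $J\ge1$. Put $\kappa=2(K+k)$ and $a_m=\gamma2^{-m}\vee(\sigma/\sqrt\kappa)$, and draw $J$ further subsets $O^{(m)}$ of rate $p/(3J)$. Starting from $f_0=0$, compute
$$
\boldsymbol f_{m+1}(l)=\mathcal S_{a_m/4}\big(Z_{O^{(m)}}[f_m](l)\big),\qquad l\in\mathbb Z_T,\quad 0\le m<J.
$$
Then set $\hat{\boldsymbol g}(l)=\mathcal S_\tau(Z_{O_1}[f_J](l))$ at the high frequencies, with $\tau=2C_1a_J\sqrt{\kappa L/q}$. Finally, project $\hat g$ onto the ball $\|\cdot\|_2\le\gamma$.

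## 3 Theoretical Guarantee

We first state the upper bounds and then show when they are optimal. All proofs are in Appendix A. Write
$$
\mathcal L=\frac{\|\hat{\mathcal T}-\mathcal T_0\|_{\rm F}^2}{MNT},\qquad S(u)=\frac{\nu^2su}{n}\wedge\frac{\gamma^2s}{MN}.
$$
Clipping ensures that Algorithm 1 always satisfies $\mathcal L\le4\gamma^2$.

**Theorem 1.** *Let $\mathcal T_0\in\mathcal F$ and $u\ge L$.*

*(i) Fix an integer $A\ge1$, on which $C,C_2,C_3$ may depend. For every $p\in(0,1]$, the plain version satisfies*
$$
\mathbb E\mathcal L\le C(\sigma\vee\gamma)^2\frac{dR}{n}+CS(u).
$$
*If $u\ge L+A\log d$, the same bound holds for $\mathcal L$ with probability at least $1-2d^{-A}$.*

*(ii) There are absolute constants $C_0\ge1$ and $c_0>0$ such that, if $pT\ge C_0K$, the calibrated version satisfies*
$$
\mathbb E\mathcal L\le C\big(\sigma^2+\gamma^2e^{-c_0pT}\big)\frac{dR}{n}+CS(u).
$$

The assumptions on the noise, the sampling and the entries are those of [1]. Part (i) removes from (1) both the factor $\log d$ and the term of order $n^{-2}$, with no condition on $n$. When $T$ is polynomial in $d$, a fixed $A$ gives the confidence level of [1]. Part (ii) also removes $\gamma$ from the low-rank term, up to the exponential remainder. This second gain cannot be obtained by tuning the earlier estimator differently.

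**Proposition 1.** *Let $d\ge2$ and $1/T\le p\le1/2$. Suppose that all entries of $\mathcal T_0$ equal $\gamma$ and there is no noise. Then Algorithm 1 of [1] has $\mathbb E\mathcal L\ge c\gamma^2d/n$ for any thresholds, including data-dependent ones.*

The refined step also removes $\gamma$ from the sparse term, except on tubes that carry many high frequencies. Let $\beta_k$ be the fraction of tubes with more than $k$ nonzero coefficients in $K\le l<\bar T$. In particular, $\beta_s=0$.

**Theorem 2.** *Let $\mathcal T_0\in\mathcal F$, $s\ge1$ and $J\ge\log(2MNT)$. Suppose that $pT\ge C_4(K+k)J^2$ for a large absolute constant $C_4$. Then the calibrated version with the refined step satisfies*
$$
\mathbb E\mathcal L\le C\sigma^2\,\frac{dR+sL}{n}+C\gamma^2\big(\beta_k+e^{-J/3}\big).
$$

For the lower bounds, take $N(0,\sigma^2)$ noise with $\sigma>0$ and equal rank bounds $r_l=r$, so that $R=Kr$. Let $\mathfrak M=\inf_{\hat{\mathcal T}}\sup_{\mathcal F}\mathbb E\mathcal L$, where the infimum is over all estimators.

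**Theorem 3.** *Put $\chi=s/(MN)$ if $s\le MN$, and $\chi=1/\log(4MNT)$ otherwise. For every $p$,*
$$
\mathfrak M\ge c\Big(\frac{\sigma^2dR}{n}\wedge\gamma^2\Big)+c\Big(\frac{\sigma^2sL}{n}\wedge\gamma^2\chi\Big).\tag{3}
$$
*Moreover, uniformly in $\sigma$,*
$$
\mathfrak M\ge c\gamma^2\big(1\wedge dR/n\big)\qquad\text{if }pT\le K/16,\tag{4}
$$
$$
\mathfrak M\ge c\gamma^2\big(1\wedge s/n\big)\qquad\text{if }1\le pT\le\{s\wedge(\bar T-K)\}/8.\tag{5}
$$

By (4), the condition $pT\ge C_0K$ has the optimal order. By (5), the factor $\gamma^2$ cannot be removed from the sparse term over the whole class. Comparing Theorem 3 with Theorem 1 at $u=L$ and Theorem 2 at $k=s$ gives the following rates.

**Corollary 1.** *In the setting of Theorem 3, the following hold up to absolute constants.*

1. *If $\sigma\ge\gamma$ and $s\le MN$, then $\mathfrak M\asymp(\sigma^2dR/n\wedge\gamma^2)+S(L)$ for every $p$.*
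2. *If $pT\le K/16$ and $sL\le dR$, then $\mathfrak M\asymp(\sigma\vee\gamma)^2dR/n\wedge\gamma^2$.*
3. *If $pT\ge C_0K$, $\sigma^2\ge\gamma^2e^{-c_0pT}$ and $\nu^2sL\le\sigma^2dR$, then $\mathfrak M\asymp\sigma^2dR/n\wedge\gamma^2$.*
4. *If an integer $J\ge\log(2MNT)$ satisfies $pT\ge C_4(K+s)J^2$ and $\gamma^2e^{-J/3}\le\sigma^2\le\gamma^2$, then $\mathfrak M\asymp\sigma^2(dR+sL)/n$.*

The tubal-rank model is the special case $K=\bar T$, $s=0$. For $p\le1/32$ it falls under item 2, so its minimax risk necessarily involves $\gamma^2$. Restricting low-rankness to $K\ll T$ slices therefore has a benefit beyond a smaller parameter count: it allows the error to decrease with the noise.

## 4 Conclusion and Discussion

Calibrating the weights within each tube brings the low-rank part of the FLoST error to the noise level from order $K$ observations per tube, and this order is necessary. The estimator needs only Fourier transforms, Toeplitz solves and thresholding.

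Several questions remain. We have not determined the small-noise risk for $K/16<pT<C_0K$. When $\sigma\ll\gamma$ and the sparse term dominates, (5) and Theorem 1 differ by a factor $L$, and (5) and Theorem 2 do not cover all sampling rates. The lower bounds assume equal rank bounds, and the calibrated guarantees are in expectation. Finally, our constants are large and we report no numerical experiments, so practical tuning is left open.

## A Proofs

### A.1 Proof of Theorem 1

Clipping does not increase the error, so Parseval's identity gives
$$
\mathcal L\le\frac2{MN}\sum_{l=0}^{K-1}\|\hat{\boldsymbol T}_l-\boldsymbol T_l\|_{\rm F}^2+\mathcal L_{\rm hi},\qquad \mathcal L_{\rm hi}=\frac1{MN}\sum_{i,j}\|\hat g_{ij}-g_{ij}\|_2^2.\tag{6}
$$
We will use $n=3qMN$ and $|\boldsymbol f(l)|\le\|f\|_2\le\gamma$.

**High frequencies.** We claim that
$$
\mathcal L_{\rm hi}\le CS(u)(1+\rho)\quad\text{for some }\rho\ge0\text{ with }\mathbb E\rho\le e^{L-u}.\tag{7}
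$$
The case $s=0$ is trivial. If $\nu^2u>\gamma^2q$, then $\mathcal L_{\rm hi}\le2\gamma^2s/(MN)\le6S(u)$.

Otherwise $q\ge u$, and Lemma 1 applies with $f'=0$ and $a=b=\nu$. Soft thresholding satisfies
$$
|\mathcal S_\tau(\theta+\xi)-\theta|\le2\tau\mathbf 1\{\theta\ne0\}+(|\xi|-\tau)_+.\tag{8}
$$
Hence $MN\mathcal L_{\rm hi}\le Cs\tau^2+C\sum(|\xi|-\tau)_+^2$, where the sum runs over the errors of the $D$ coefficients. Its expectation is at most
$$CDe^{-u}\nu^2/q\le Ce^{L-u}s\nu^2/q.$$
Since $s\nu^2u/q\le3MNS(u)$ in this case, (7) follows.

**Part (i).** Before trimming, $\boldsymbol Z_l-\boldsymbol T_l$ has independent centered entries. Each entry $W$ is $q^{-1}$ times a sum of $T$ independent centered variables whose $a$-th absolute moments are at most $C_a\nu^aq/T$. By Rosenthal's inequality,
$$
\mathbb E|W|^a\le C_a(\nu/\sqrt q)^a(1+q^{1-a/2}),\qquad a\ge2.
$$
For large $C_2$, Lemma 3(a) applies when $q\ge1$, and Lemma 3(b) applies when $q<1$. Therefore
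$$
\frac1{MN}\sum_{l<K}\|\hat{\boldsymbol T}_l-\boldsymbol T_l\|_{\rm F}^2\le\frac{C\nu^2d}{n}\Big(R+\sum_{l<K}\rho_l\Big),\qquad \mathbb E\rho_l\le d^{-A}.
$$
As $K\le R$, combining this with (6) and (7) gives the bound in expectation. For the probability bound, apply Markov's inequality to $\rho$ and to $K^{-1}\sum_l\rho_l$.

**Part (ii).** Write $\boldsymbol Z_l=\boldsymbol T_l+\boldsymbol W_l+\boldsymbol V_l$, where the entries belonging to a given tube are
$$
W_l=p_*^{-1}\sum_tw_t(f^{\rm lo}+\varepsilon)(t)e_{-l}(t)-\boldsymbol f(l),\qquad V_l=p_*^{-1}\sum_tw_t(g-\hat g)(t)e_{-l}(t).
$$
The entries of $\boldsymbol W_l$ are independent, and they are centered by Lemma 5. Also $p_*\ge1-e^{-q}$.

If the weights are accepted, the constraints in (2) give $\sum_tw_tf^{\rm lo}(t)e_{-l}(t)=\boldsymbol f(l)$. Conditionally on $O_2$, the noise sum has $L^{20}$ norm at most $C\sigma\|w\|\le C\sigma\sqrt{Q(w)/q}$.

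If they are not accepted, then $\sum_t|w_t|\le1$. Since $\|f^{\rm lo}\|_\infty\le\sqrt{2K}\gamma$, the conditional $L^{20}$ norm of $W_l$ is at most $C(\sqrt K\gamma+\sigma)$.

Lemma 4 and $K\le q$ now give
$$
(\mathbb E|W_l|^{20})^{1/20}\le C\Big(\gamma e^{-q}+\frac\sigma{\sqrt q}+(\sqrt K\gamma+\sigma)e^{-q/2000}\Big)\le v.
$$
By Lemma 3(a) with $A=1$ and the Lipschitz property of $\mathcal D_\lambda$,
$$
\mathbb E\|\hat{\boldsymbol T}_l-\boldsymbol T_l\|_{\rm F}^2\le Cv^2dr_l+2\,\mathbb E\|\boldsymbol V_l\|_{\rm F}^2.
$$
The weights depend only on $\Omega_2$, which is independent of $\hat g$. Applying Lemma 5 conditionally on $\hat g$ gives $\sum_l\mathbb E\|\boldsymbol V_l\|_{\rm F}^2\le CMN\,\mathbb E\mathcal L_{\rm hi}$. Thus, with $c_0=1/6000$,
$$
\mathbb E\mathcal L\le C(\sigma^2+\gamma^2e^{-c_0pT})\frac{dR}{n}+C\,\mathbb E\mathcal L_{\rm hi}.\tag{9}
$$
Together with (7), this proves (ii). Note that (9) holds for any high-frequency estimate independent of $\Omega_2$. ∎

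### A.2 Proof of Proposition 1

By symmetry assume $N=d$. In our normalization, the zero-frequency slice of the estimator in [1] is $\hat X=\mathcal D_\lambda(Z)$ with $Z=X+W$. Every entry of $X$ equals $\gamma$. The entries of $W$ are independent, centered, scaled binomial variables. Their variance is $v^2=\gamma^2(1-p)/(pT)\le\gamma^2$, and their fourth moment is at most $5v^4$.

Put $\Delta=\hat X-X$. The matrix $Z^\top\hat X$ is symmetric for every $\lambda$, so
$$
U:=X^\top W-W^\top X=Z^\top\Delta-\Delta^\top Z.
$$
For $j\ne j'$ we have $U_{jj'}=\gamma\sum_i(W_{ij'}-W_{ij})$. Its second and fourth moments, with Hölder's inequality, give $\mathbb E|U_{jj'}|\ge c\gamma v\sqrt M$. Hence $\mathbb E\|U\|_{\rm F}\ge c\gamma v\sqrt M\,N$. On the other hand,
$$
(\mathbb E\|U\|_{\rm F})^2\le4\,\mathbb E\|Z\|_{\rm F}^2\,\mathbb E\|\Delta\|_{\rm F}^2\le8\gamma^2MN\,\mathbb E\|\Delta\|_{\rm F}^2.
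$$
Therefore $\mathbb E\mathcal L\ge\mathbb E\|\Delta\|_{\rm F}^2/(MN)\ge cv^2/M\ge c\gamma^2d/n$. ∎

### A.3 Proof of Theorem 2

Fix a tube with at most $k$ nonzero high-frequency coefficients. Its full spectrum has at most $\kappa$ points. Consider the property
$$
\operatorname{supp}\boldsymbol f_m\subset\operatorname{supp}\boldsymbol f,\qquad \max_l|\boldsymbol f_m(l)-\boldsymbol f(l)|\le a_m.\tag{10}
$$
It holds for $m=0$. Whenever it holds, $\|f-f_m\|_2\le\sqrt\kappa a_m$ and $\|f-f_m\|_\infty\le\kappa a_m$, and both bounds are at least $\sigma$.

Apply Lemma 1 with $q'=q/J$ and $x=3J$. Except on an event of probability $8Te^{-3J}$, property (10) implies that every coefficient of $Z_{O^{(m)}}[f_m]$ has error at most
$$
C_1a_m\Big(\sqrt{3\kappa J^2/q}+3\kappa J^2/q\Big)\le a_m/4.
$$
Thresholding then keeps the zero coefficients at zero and leaves errors of at most $a_m/2\le a_{m+1}$. So (10) holds for $m=J$ except with probability $8JTe^{-3J}\le8e^{-J}$.

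Since $L\le2J$, we have $\kappa L\le q$. The second part of Lemma 1 therefore applies to $Z_{O_1}[f_J]$ with $a=\sqrt\kappa a_J$, $b=\kappa a_J$ and $u=L$. The final projection does not increase the error, and it ensures $\|\hat g-g\|_2\le2\gamma$ in every tube. Using (8) and summing over tubes gives
$$
\mathbb E\mathcal L_{\rm hi}\le C\kappa a_J^2\frac{sL}{n}+4\gamma^2(\beta_k+8e^{-J}).
$$
Here $\kappa a_J^2\le\sigma^2+\kappa\gamma^24^{-J}$. From $sL\le D\le MNT$, $\kappa\le pT$ and $T\le e^J$, we get
$$\kappa4^{-J}sL/n\le4^{-J}T\le e^{-J/3}.$$
Substitute into (9). Since $dR\le MNK\le n$ and $c_0pT\ge J$, the result follows. ∎

### A.4 Proof of Theorem 3

**Low-rank terms.** Assume $N=d$. We combine the row replication used for matrices in [4] with the bounded tubes of Lemma 6. Given $x\in[r/M,1]$, put
$$
h=K\wedge\lfloor xM/r\rfloor,\qquad \rho=\lfloor xM/(hr)\rfloor.
$$
Choose $h$ disjoint intervals of $b=\lfloor K/h\rfloor$ low frequencies. Choose also $hr$ disjoint groups of $\rho$ rows, and assign $r$ groups to each interval.

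For every group and column, fill all $\rho$ corresponding tubes with the same function $\Phi z$ from Lemma 6. Use the group's interval and a separate vector $z\in\mathbb R^{\lceil b/4\rceil}$ for each such pair. Set all other tubes to zero.

Each low-frequency slice has at most $r$ distinct nonzero rows, and the other slices vanish. The construction thus satisfies Lemma 7 with
$$
m=hrd\lceil b/4\rceil\ge dR/8,\qquad \alpha=hr\rho/M\in[x/2,x].
$$
Taking $x=1$ gives the first term of (3). If $pT\le K/16$, then $x=1\wedge dR/(16n)$ is at least $r/M$ and gives $\alpha n\le m/2$. This proves (4).

**Proof of (5).** Take an interval of $b=\lceil8pT\rceil$ high frequencies. Fill $h=MN\wedge\lfloor s/b\rfloor$ tubes with separately parametrized copies of $\Phi$. Lemma 7 applies with $\alpha=h/(MN)$ and $m=h\lceil b/4\rceil\ge2\alpha n$. Since $b\le9pT$, we have $\alpha\ge1\wedge s/(18n)$.

**Sparse term of (3).** Let $s\ge1$. If $sL<100$, apply Lemma 7 to one high frequency in one tube, so that $m=1$ and $\alpha=1/(MN)$. This suffices because $\chi\le s/(MN)$.

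Now let $sL\ge100$. List the $D$ high-frequency positions tube by tube, and form $s$ disjoint blocks of $b=\lfloor D/s\rfloor$ consecutive positions. A tube meets at most $k=2+2s/(MN)$ blocks. A *word* selects one position $(i,j,l)$ and one sign in each block. Its tensor is obtained by adding $\pm a\cos(2\pi lt/T)$ to tube $(i,j)$ for each selection, where
$$
\delta:=\frac{a^2s}{MN}=\frac1{50}\Big(\frac{\sigma^2sL}{n}\wedge\gamma^2\chi\Big).
$$
If $s\le MN$, all entries are at most $ak\le\gamma$ in absolute value. If $s>MN$, Hoeffding's inequality for the signs shows that at least half of the words have all entries bounded by $a\sqrt{2k\log(4MNT)}\le\gamma$. In both cases, at least half of the words give tensors in $\mathcal F$.

The fraction of all words in a Hamming ball of radius $s/8$ is at most
$$(8e)^{s/8}(2b)^{-7s/8}\le(2b)^{-s/4}.$$
Greedy selection gives $N_0\ge(2b)^{s/4}/2$ tensors in $\mathcal F$ whose words differ pairwise in more than $s/8$ blocks. By orthogonality of the cosines, their pairwise normalized squared distances are at least $\delta/8$. Also $\log(2b)\ge L/3$, so $\log N_0\ge sL/24$.

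The law of the data under each tensor has Kullback–Leibler divergence at most $n\delta/(2\sigma^2)\le sL/100$ from its law under the zero tensor. Fano's inequality yields
$$
\mathfrak M\ge\frac\delta{32}\Big(1-\frac{sL/100+\log2}{\log N_0}\Big)\ge\frac\delta{64}.
$$
Averaging the low-rank and sparse bounds proves (3). ∎

## B Technical Lemmas

**Lemma 1.** *Let $O$ be a Bernoulli set of expected size $q'$, independent of $(f',\varepsilon)$. For constants $a,b\ge\sigma$, put*
$$
\xi=\big(Z_O[f'](l)-\boldsymbol f(l)\big)\,\mathbf 1\{\|f-f'\|_2\le a,\ \|f-f'\|_\infty\le b\}.
$$
*For all $x>0$, we have $\mathbb P(|\xi|>t(x))\le8e^{-x}$, where $t(x)=C_1(a\sqrt{x/q'}+bx/q')$. If $u\ge1$, $b\le a\sqrt{q'/u}$ and $\tau=2C_1a\sqrt{u/q'}$, then*
$$\mathbb E(|\xi|-\tau)_+^2\le Ca^2e^{-u}/q'.$$

*Proof.* With $\omega=\mathbf 1_O$, the error equals
$$
\frac1{q'}\sum_t\Big(\omega_t-\frac{q'}T\Big)(f-f')(t)e_{-l}(t)+\frac1{q'}\sum_t\omega_t\varepsilon(t)e_{-l}(t).
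$$
Apply Bernstein's inequality to the real and imaginary parts of each sum, conditionally on $f'$ for the first and unconditionally for the second. The variance parameters are at most $Ca^2/q'$, and the scale parameters are at most $Cb/q'$. This proves the tail bound.

For the second claim, note that $t(u)\le\tau$ and that $t$ is subadditive. Hence $\mathbb P(|\xi|-\tau>t(x))\le8e^{-u-x}$. Integrate, using $t(x)\le C_1a(\sqrt x+x)/\sqrt{q'}$. ∎

The next lemma adapts the proof of [18, Proposition 4.2] to submatrices. For an $m\times m$ Hermitian matrix $H$, let $\mathsf B$ be its nonbacktracking matrix, defined by $\mathsf B_{(i,j),(k,l)}=H_{kl}\mathbf 1\{j=k,\ i\ne l\}$. We use two published facts.

- [18, Theorem 2.5, with its parameters $q=2$, $\kappa=1$.] Let $m\ge2^{13}$. Suppose the upper triangular entries of $H$ are independent and centered, with $\mathbb E|H_{ij}|^2\le1/m$ and $|H_{ij}|\le1/2$. For $x\ge1$, the spectral radius of $\mathsf B$ is at least $x$ with probability at most $Cm^{3-c\log x}$.

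- [18, Lemma 4.1.] A real number $x>\max|H_{ij}|$ is an eigenvalue of $\mathsf B$ if and only if $\Lambda(x)-H(x)$ is singular. Here $\Lambda(x)$ is diagonal, and
$$
H_{ij}(x)=\frac{xH_{ij}}{x^2-|H_{ij}|^2},\qquad \Lambda_{ii}(x)=1+\sum_j\frac{|H_{ij}|^2}{x^2-|H_{ij}|^2}.
$$

**Lemma 2.** *Let $W\in\mathbb C^{M\times N}$ have independent centered entries with $\mathbb E|W_{ij}|^2\le v^2$. Let $I$ and $I'$ index its rows and columns of norm at most $4v\sqrt d$. For each $A\ge1$, with probability at least $1-d^{-A}$, we have $\|W_{I\times I'}\|\le C_Av\sqrt d$.*

*Proof.* Put $W'_{ij}=W_{ij}\mathbf 1\{|W_{ij}|\le4v\sqrt d\}$. Then $|\mathbb EW'_{ij}|\le v/(4\sqrt d)$, so $\|\mathbb EW'\|_{\rm F}\le v\sqrt d/4$.

Let $m=2^{13}d$. Let $H$ be the Hermitian dilation of $(W'-\mathbb EW')/(v\sqrt m)$, padded with zeros to order $m$. By the first fact, there is $x_A\ge2$ such that $\mathsf B$ has spectral radius below $x_A$ with probability at least $1-d^{-A}$.

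On this event, $\Lambda(x)-H(x)$ is Hermitian, continuous and nonsingular for $x\ge x_A$. It tends to the identity as $x\to\infty$, so it is positive definite at $x=x_A$.

Let $U$ be the set of indices of $H$ corresponding to $I$ and $I'$. These rows of $H$ have norm at most 1. For $i\in U$ and $x=x_A$,
$$
\Lambda_{ii}(x)\le2,\qquad \sum_j|xH_{ij}(x)-H_{ij}|\le\sum_j|H_{ij}|^2\le1.
$$
Hence the largest eigenvalue of $H_{U\times U}$ is at most $2x_A+1$. That eigenvalue equals $\|(W'-\mathbb EW')_{I\times I'}\|/(v\sqrt m)$. Since $W'=W$ on $I\times I'$, the claim follows. ∎

**Lemma 3.** *Let $X$ be deterministic of rank at most $r$, where $r\ge1$, and let $W$ have independent centered entries. Fix an integer $A\ge1$ and take $\lambda=C_3v\sqrt d$, with $C_3$ large in terms of $A$. Suppose that one of the following holds.*

*(a) $\mathbb E|W_{ij}|^{8A+12}\le v^{8A+12}$, and $Z=X+W$.*

*(b) For some $q\le1$, we have $|X_{ij}|\le v\sqrt q$ and $\mathbb E|W_{ij}|^a\le v^aq^{1-a/2}$ for $a=2,4,8$. The matrix $Z$ is $X+W$ with all rows and columns of norm above $3v\sqrt d$ set to zero.*

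*Then $\|\mathcal D_\lambda(Z)-X\|_{\rm F}^2\le C_Av^2d(r+\rho)$, where $\rho\ge0$ and $\mathbb E\rho\le d^{-A}$.*

*Proof.* We use two deterministic bounds. If $\operatorname{rank}X'\le r$ and $\|Z-X'\|\le\lambda$, Weyl's inequality gives $\operatorname{rank}\mathcal D_\lambda(Z)\le r$. Since also $\|\mathcal D_\lambda(Z)-X'\|\le2\lambda$,
$$
\|\mathcal D_\lambda(Z)-X'\|_{\rm F}^2\le8r\lambda^2.\tag{11}
$$
In all cases, the Lipschitz property gives
$$
\|\mathcal D_\lambda(Z)-X\|_{\rm F}\le\|Z-X\|_{\rm F}+\lambda\sqrt r.\tag{12}
$$
Call a row or column of $W$ *large* if its norm exceeds $2v\sqrt d$. Its squared norm then exceeds its mean by more than $3v^2d$.

(a) Apply Rosenthal's inequality of order $4A+6$ to the centered squared norm. A given row or column is large with probability at most $C_Ad^{-2A-3}$. With Lemma 2, this shows that $\|W\|\le\lambda$ outside an event $E$ of probability at most $C_Ad^{-2A-2}$. Use (11) outside $E$ and (12) on $E$. The claim follows because
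$$
\mathbb E[\|W\|_{\rm F}^2\mathbf 1_E]\le d^2v^2\sqrt{\mathbb P(E)}\le C_Av^2d^{1-A}.
$$

(b) Rows and columns of $X$ have norm at most $v\sqrt d$. Every removed row or column is therefore large in $W$, and every retained one has norm at most $4v\sqrt d$ in $W$.

Put $\Delta=qd$. If $\Delta<1$, at most $d<1/q$ rows are removed. If $\Delta\ge1$, the fourth moment of the centered squared norm shows that a row is large with probability at most
$$
Cd^{-4}\big((d/q)^2+d/q^3\big)\le C\Delta^{-2}.
$$
The rows are independent, and the expected number of large rows is at most $C/(q\Delta)$. For a sufficiently large $A'\ge A+1$, Chernoff's bound shows that this number exceeds $A'/q$ with probability at most $(e\Delta)^{-A'/q}\le d^{-A'}$. The last step uses $(1+\log\Delta)/q\ge\log(1/q)+\log\Delta=\log d$. The same argument applies to columns.

Let $X'$ be $X$ with the removed rows and columns set to zero, so that $\operatorname{rank}X'\le r$. By the preceding count and Lemma 2, except with probability $3d^{-A-1}$,
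$$
\|X-X'\|_{\rm F}^2\le2A'v^2d,\qquad\|Z-X'\|\le\lambda.
$$
In that case use (11). Otherwise use (12) with the deterministic bound $\|Z-X\|_{\rm F}\le4vd$. ∎

**Lemma 4.** *If $pT\ge C_0K$ with $C_0$ large enough, the weights of Section 2.3 satisfy*
$$
\mathbb P(\text{not accepted})\le Ce^{-q/100},\qquad \mathbb E\big[Q(w)^{10}\mathbf 1\{\text{accepted}\}\big]\le C.
$$

*Proof.* We combine Bernstein's derivative inequality with a local estimate, in the spirit of [15]. Place time $t$ at $x_t=Bt/T$ on the circle $\mathbb R/B\mathbb Z$, and write $|x|$ for the circular distance to zero. Polynomials in this proof are trigonometric with period $B$. Define
$$\mu=\sum_{t\in O_2}(q+Bm_t)^{-1}\delta_{x_t}.$$

*Step 1: good cells.* Call a cell $[b,b+1)$, $b\in\mathbb Z_B$, *good* if each of its thirds contains between $q/(12B)$ and $2q/B$ sample points. The expected count in a third lies between $q/(6B)$ and $2q/(3B)$. By Chernoff's bound, the cells are bad independently, each with probability at most $\eta=6e^{-q/(48B)}$. Choose $C_0$ so that
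$$4\eta\le e^{-q/(50B)}\le e^{-81}.$$
Points in the middle third of a good cell have $m_t\le6q/B$. That third therefore has $\mu$-mass at least $1/(84B)$.

Let $G$ be the event that at least $B/2$ cells are good. Then $\mathbb P(G^c)\le(4\eta)^{B/2}\le e^{-q/100}$. On $G$, let $\ell_b\le B/2$ be the least $\ell\ge1$ such that at least $\ell$ of the cells $b,\dots,b+2\ell-1$ are good. If $\ell_b=\ell\ge2$, at least $\ell$ of the first $2\ell-2$ cells are bad. Hence
$$
\mathbb P(G,\ \ell_b=\ell)\le(4\eta)^{\ell-1},\qquad \mathbb E[e^{80\ell_b}\mathbf 1_G]\le C.\tag{13}
$$

*Step 2: a pointwise bound.* Work on $G$. Let $P$ be a real polynomial of degree at most $4K$ with $\int P^2d\mu\le1/(84B)$. The middle third of every good cell then contains a point where $|P|\le1$.

Fix $x$ and put $V(z)=P(z)\phi(z-x)$, where $\phi$ is the Dirichlet kernel of degree $K$ normalized by $\phi(0)=1$. This kernel satisfies $|\phi(z)|\le C/(1+|z|)$. As $V$ has degree at most $5K$, Bernstein's derivative inequality gives $\|V^{(\ell)}\|_\infty\le(\pi/40)^\ell\|V\|_\infty$.

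Suppose $|V|$ attains its maximum at a point $z_*$ of cell $b$, and put $\ell=\ell_b$. From distinct good cells choose points $z_1<\dots<z_\ell$ in $[b,b+2\ell]$ with $|P(z_j)|\le1$ and $|z_i-z_j|\ge\frac23|i-j|$. Interpolate $V$ at these points by an algebraic polynomial of degree $\ell-1$. The remainder at $z_*$ is at most
$$
\frac{(2\ell)^\ell}{\ell!}\Big(\frac\pi{40}\Big)^\ell\|V\|_\infty\le\Big(\frac{e\pi}{20}\Big)^\ell\|V\|_\infty\le\frac12\|V\|_\infty.
$$
The absolute values of the Lagrange basis polynomials at $z_*$ sum to at most
$$
\sum_{j=1}^\ell\frac{(3\ell)^{\ell-1}}{(j-1)!(\ell-j)!}=\frac{(6\ell)^{\ell-1}}{(\ell-1)!}\le(6e)^\ell.
$$
Moreover, $|V(z_j)|\le C(1+2\ell)/(1+|b-x|)$ and $(1+2\ell)(6e)^\ell\le e^{4\ell}$. It follows that
$$
|P(x)|\le\|V\|_\infty\le C\,\Xi(x),\qquad \Xi(x):=\max_b\frac{e^{4\ell_b}}{1+|b-x|}.
$$
By scaling and separating real and imaginary parts, every complex polynomial of degree at most $4K$ satisfies
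$$
|P(x)|^2\le CB\,\Xi(x)^2\int|P|^2d\mu.\tag{14}
$$
Bounding the maximum by a sum and using (13) gives $\mathbb E[\Xi(x)^{20}\mathbf 1_G]\le C$, uniformly in $x$.

*Step 3: the weights.* On $G$ we have $|O_2|>4K$. Let $\Gamma$ be the Gram matrix in $L^2(\mu)$ of the exponentials with frequencies $|l|\le4K$. It is invertible by (14). The average over $x$ of $\sup_P|P(x)|^2/\int|P|^2d\mu$ equals $\operatorname{tr}\Gamma^{-1}$. Hence $\operatorname{tr}\Gamma^{-1}\le C\int_0^B\Xi^2$.

Now let $P$ have degree at most $2K$ and constant coefficient $\bar P$. For $|l|\le2K$, multiplication by $e^{2\pi\mathrm i\,lx/B}$ moves this coefficient to frequency $l$ and preserves the $L^2(\mu)$ norm. Thus $|\bar P|^2\le(\Gamma^{-1})_{ll}\int|P|^2d\mu$. Averaging over $l$ shows that the functional $P\mapsto\bar P$ has squared norm at most $\operatorname{tr}\Gamma^{-1}/(4K+1)$.

Let $P_0$ represent this functional in $L^2(\mu)$ on real polynomials of degree at most $2K$. The weights $P_0(x_t)\mu(\{x_t\})$ are feasible for (2) and have cost $\int P_0^2d\mu$. The optimal value $Q_*$ therefore satisfies
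$$
Q_*\le\frac{\operatorname{tr}\Gamma^{-1}}{4K+1}\le\frac CB\int_0^B\Xi(x)^2dx.
$$
Jensen's inequality gives $\mathbb E[Q_*^{10}\mathbf 1_G]\le C$. Markov's inequality and $\mathbb P(G^c)\le e^{-q/100}$ then give the first assertion. The second follows because accepted weights satisfy $Q(w)^{10}\le e^{q/100}$ on $G^c$ as well. ∎

**Lemma 5.** *Under the condition of Lemma 4, $\mathbb Ew_t=p_*/T$. Moreover, every deterministic $h:\mathbb Z_T\to\mathbb C$ satisfies*
$$
\mathbb E\sum_{l=0}^{K-1}\Big|\sum_tw_th(t)e_{-l}(t)\Big|^2\le C\|h\|_2^2.
$$

*Proof.* The map $O_2\mapsto w$ commutes with cyclic shifts, so the law of $w$ is shift-invariant. Since $\sum_tw_t=\mathbf 1\{O_2\ne\emptyset\}$, the first claim follows.

Put $\tilde w(j)=\sum_tw_te_j(t)$. Shift invariance gives $\mathbb E[\tilde w(j)\overline{\tilde w(j')}]=0$ for $j\ne j'$ in $\mathbb Z_T$. The left side of the second claim therefore equals
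$$
\sum_j|\boldsymbol h(j)|^2\ \mathbb E\sum_{l=0}^{K-1}|\tilde w(j-l)|^2.
$$
We bound the inner sum by Gallagher's argument [20]. Let $\delta=1/(3B)$, and define on $\mathbb R/\mathbb Z$
$$F(x)=\sum_tw_te_j(t)\,\mathbf 1\{\operatorname{dist}(x,t/T)\le\delta/2\}.$$
Its $l$-th Fourier coefficient is $\tilde w(j-l)\sin(\pi l\delta)/(\pi l)$. The last factor, read as $\delta$ when $l=0$, is at least $\delta/2$ for $0\le l<K$. By Bessel's inequality,
$$
\sum_{l=0}^{K-1}|\tilde w(j-l)|^2\le\frac4{\delta^2}\int|F|^2\le\frac4\delta\sum_{\operatorname{dist}(t,t')\le\delta T}|w_tw_{t'}|\le12B\sum_{t\in O_2}m_tw_t^2\le12Q(w).
$$
If the weights are not accepted, the same sum is at most $K$. By Lemma 4, its expectation is at most $C+CKe^{-q/100}\le C$. ∎

**Lemma 6.** *Take an interval of $b\ge1$ frequencies in $\{0,\dots,\bar T-1\}$, and let $k=\lceil b/4\rceil$. There is a linear map $\Phi:\mathbb R^k\to\mathbb R^T$ whose images have spectrum in this interval and its negative, with*
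$$
\|\Phi z\|_\infty\le\|z\|_\infty,\qquad \frac{\|z\|^2}{4k}\le\|\Phi z\|_2^2\le\frac{\|z\|^2}{k}.
$$

*Proof.* For $k=1$, take $z\cos(2\pi l_0t/T)$ with $l_0$ in the interval.

For $k\ge2$ we have $b\ge2k+1$. We can thus choose $l_0$ so that all $l_0+a$ with $|a|<k$ lie in the interval and in $(0,T/2)$. Let $\varphi(x)=k^{-1}\sum_{|a|<k}(1-|a|/k)e^{2\pi\mathrm i\,ax}$ be the normalized Fejér kernel, and put
$$
\Phi z(t)=\cos(2\pi l_0t/T)\sum_{j=0}^{k-1}z_j\,\varphi(t/T-j/k).
$$
The translates of $\varphi$ are nonnegative and sum to one, which gives the first bound. Let $\boldsymbol z$ be the normalized Fourier transform of $z$ on $\mathbb Z_k$. Parseval's identity gives
$$
\|\Phi z\|_2^2=\frac12\sum_{a=0}^{k-1}\big[(1-a/k)^2+(a/k)^2\big]\,|\boldsymbol z(a)|^2.
$$
The bracket lies in $[1/2,1]$, and $\sum_a|\boldsymbol z(a)|^2=\|z\|^2/k$. ∎

**Lemma 7.** *Let $\Psi$ be a linear map that sends $[-\gamma,\gamma]^m$ into $\mathcal F$. Suppose its images vanish outside a fixed set of $\alpha MN$ tubes, and*
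$$
\frac{\alpha\|z\|^2}{4m}\le\frac{\|\Psi z\|_{\rm F}^2}{MNT}\le\frac{\alpha\|z\|^2}{m}.
$$
*Then $\mathfrak M\ge c(\sigma^2m/n\wedge\alpha\gamma^2)$. If $\alpha n\le m/2$, then also $\mathfrak M\ge c\alpha\gamma^2$.*

*Proof.* Projecting an estimator onto the range of $\Psi$ defines $\hat z$ with $\mathcal L\ge\alpha\|\hat z-z\|^2/(4m)$. Give the coordinates of $z$ independent priors with density $\gamma^{-1}\cos^2(\pi x/(2\gamma))$ on $[-\gamma,\gamma]$. Each has Fisher information $\pi^2/\gamma^2$.

Let $\mathcal P_\Omega$ be the projection onto the observed entries. Given $\Omega$, the data follow a Gaussian linear model with information matrix $G/\sigma^2$, where $G=\Psi^\top\mathcal P_\Omega\Psi$. The multivariate van Trees inequality [19] states that
$$
\mathbb E\big[\|\hat z-z\|^2\mid\Omega\big]\ge\operatorname{tr}\big(G/\sigma^2+\pi^2I/\gamma^2\big)^{-1}.
$$
We have $\mathbb E\operatorname{tr}G\le\alpha n$. By Jensen's inequality, the right side has expectation at least $m/\{\alpha n/(m\sigma^2)+\pi^2/\gamma^2\}$, which gives the first bound.

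The right side is also at least $(m-\operatorname{rank}G)\gamma^2/\pi^2$. The rank of $G$ is at most the number of observations in the supporting tubes, whose expectation is $\alpha n$. This gives the second bound. ∎
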